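\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[margin=1.5in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{{\Large\bfseries
One Point Suffices: A Short Proof of the\\ Curvature Gap in Gated Attention
}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A multiplicative gate can bend the output of an attention layer. Bathula and Joshi proved that a single attention block can map a family of inputs to a flat statistical manifold without its gate, and to a patch of the unit sphere with it. We give a shorter proof. We repeat one token across the sequence, scale a linear map so that the gated output meets the sphere at one point, and apply the inverse function theorem in one variable. No estimate and no matrix inversion is needed. The proof covers all query and key matrices and every nonconstant smooth activation. The resulting head has value dimension two, so its ungated outputs lie in a fixed plane for every input, and strict separation from ungated heads of that dimension follows at once.
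\end{abstract}

\section{Introduction}

An attention layer returns a weighted average of value vectors \cite{vaswani}. A gated layer multiplies this average, coordinate by coordinate, by an input-dependent factor, in the manner of gated linear units \cite{dauphin}. Qiu et al.\ \cite{qiu} compared many such gates in language models and related their effect to the low rank of the value--output map. Nguyen et al.\ \cite{nguyen} studied their sample efficiency.

Bathula and Joshi \cite{bj} proposed a geometric account of gating. They regard the output of a layer as the mean of a Gaussian and measure the Fisher--Rao curvature of the resulting family. Their main result is a curvature gap \cite[Theorem~3.7]{bj}: there are a block and a two-parameter family of inputs for which the ungated output is affine and the gated output is the standard chart $s$ of the unit sphere.

Their proof, the only earlier one known to us, is elementary but has several stages. It sets the query and key matrices to zero, and lifts prescribed value vectors to tokens through a value--output map of rank three. It uses compactness to find an affine map that dominates $s$ on the whole domain. It then applies a global inverse of the activation to the quotient of the two maps, and recovers a gating input through a left inverse of the gating matrix. A separate theorem treats the flatness of ungated attention with fixed values.

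Most of these stages can be dropped. The domain is ours to choose, so the gate has to be correct at only one point, and local invertibility takes care of nearby points. If all tokens are equal, the attention weights do not matter and there is nothing to lift. Finally, an affine surface needs only two value dimensions, and a head of that size cannot leave a plane without its gate. This leads to the following contributions:
\begin{itemize}
\item We prove the full statement of \cite[Theorem~3.7]{bj} in three short steps (Appendix~A.1.2), using no result of \cite{bj}.
\item The same proof allows arbitrary query and key matrices and any nonconstant smooth activation, and its gating input is a linear function of the tokens.
\item The gap holds against every ungated head of the same value dimension, on every family of inputs.
\item The construction also yields the rank-one, higher-dimensional and robust forms of the gap. We add a shorter proof that non-flatness is generic.
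\end{itemize}

\paragraph{Relation to earlier arguments.}
The framework, the spherical target and the idea of taking the gate to be a quotient are due to \cite{bj}. The quotient is dictated by the statement, since $Y\odot\gamma=s$ forces $\gamma=s/Y$ wherever the coordinates of $s$ are nonzero. The simplification concerns the rest of the argument. The bound on the rank of the value--output map appears in \cite[Eq.~(6)]{qiu}, and \cite[Remark~3.3]{bj} connects it with flatness. That attention acts trivially on identical tokens is familiar, for example from the study of rank collapse \cite{dong}. We do not revisit the depth analysis or the experiments of \cite{bj}.

\section{Preliminaries}

\subsection{Notations}

\paragraph{Linear algebra.}
Vectors are rows, and matrices multiply them from the right. The product $u\odot v$, the quotient $u/v$ and scalar functions of a vector are all taken coordinatewise. For $r\ge k$, let
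\[
E_{r,k}:=\begin{pmatrix}I_k\\0\end{pmatrix}\in\R^{r\times k},
\]
so that $xE_{r,k}$ consists of the first $k$ coordinates of $x\in\R^r$.

\paragraph{Fisher--Rao geometry.}
The family $\mathcal N(\mu,I_D)$ has Fisher information $I_D$. Hence an immersion $\mu$ of an open subset of $\R^k$ into $\R^D$ induces a statistical manifold $\{\mathcal N(\mu(\phi),I_D)\}$ whose metric is the Euclidean pullback $g_{ab}=\langle\partial_a\mu,\partial_b\mu\rangle$. We write $R$ for its curvature tensor and, when $k=2$, $K$ for its Gaussian curvature. Flat means $R\equiv0$.

\paragraph{The spherical chart.}
Latitude and longitude give the map
\[
s(\phi):=(\cos\phi_1\cos\phi_2,\ \cos\phi_1\sin\phi_2,\ \sin\phi_1).
\]
It is a diffeomorphism from $(0,\pi/2)^2$ onto the part of the unit sphere where all coordinates are positive. The unit sphere has $K\equiv1$.

\subsection{Problem Setup and Formulation}

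\paragraph{Attention architecture.}
An input is a matrix $X\in\R^{n\times d}$ whose rows $x_1,\dots,x_n$ are the tokens. A single head has query and key matrices $W_Q,W_K$ and projections $W_V\in\R^{d\times d_v}$ and $W_O\in\R^{d_v\times D}$. We call $d_v$ its value dimension. The output at position $j$ is
\begin{equation}\label{eq:att}
Y_j(X)=\sum_{i=1}^n\alpha_{ji}(X)\,x_iW_VW_O,
\end{equation}
where $\alpha(X)$ is the row-wise softmax of $XW_Q(XW_K)^\top$. The proof of the gap uses only that $\sum_i\alpha_{ji}(X)=1$.

\paragraph{Gated attention.}
As in \cite{bj}, the gate acts after the output projection:
\[
Y'_j(X)=Y_j(X)\odot\sigma\bigl(X_g(X)W_\theta\bigr).
\]
Here $X_g(X)\in\R^m$ depends differentiably on $X$, and $W_\theta\in\R^{m\times D}$. Throughout, $\sigma:\R\to(0,1)$ is an arbitrary nonconstant smooth function.

\paragraph{Problem formulation.}
We seek one block and one family of inputs $X(\phi)$ for which $Y_j$ is affine in $\phi$ and $Y'_j$ equals $s(\phi)$. A constant $\sigma$ would make $Y'_j$ affine as well, so nonconstancy is necessary.

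\section{Main Results}

We state the results here and prove them in Appendix~A.1. The ungated side of the gap is a count of dimensions.

\begin{lemma}[Flatness without a gate]\label{lem:flat}
An immersion of an open subset of $\R^k$ into a $k$-dimensional affine subspace of $\R^D$ induces a flat statistical manifold.
\end{lemma}

This includes \cite[Theorem~3.1]{bj}, which concerns the relative interior of the convex hull of fixed value vectors. That set is, by definition, open in their affine hull.

\paragraph{From a plane to a sphere.}
Parts (i) and (ii) below are the two numbered assertions of \cite[Theorem~3.7]{bj}. Part (iii) is a precise form of its concluding assertion, that gating strictly enlarges the class of geometries within one architectural family.

\begin{theorem}[The curvature gap]\label{thm:gap}
Fix a sequence length $n$, a position $j\le n$ and a gate width $m\ge3$, and let $D=3$. There are an open disc $U\subset(0,\pi/2)^2$, a smooth input map $X:U\to\R^{n\times5}$, projections $W_V,W_O$ of value dimension two, a linear gating input $X_g$, and a matrix $W_\theta\in\R^{m\times3}$ of rank three, such that the following hold for all $W_Q$ and $W_K$.
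\begin{enumerate}
\item[(i)] \textbf{Flat without the gate.} The map $\phi\mapsto Y_j(X(\phi))$ is affine of rank two. Its statistical manifold is isometric to an open subset of the Euclidean plane, and $K_{\mathrm{ung}}\equiv0$.
\item[(ii)] \textbf{Spherical with the gate.} We have $Y'_j(X(\phi))=s(\phi)$ on $U$. Its statistical manifold is isometric to a patch of the unit sphere, and $K_{\mathrm{gat}}\equiv1$.
\item[(iii)] \textbf{Strict inclusion.} Every ungated head of value dimension two is a special case of a gated head of value dimension two. Every surface it induces is flat, whatever its weights and its smooth input family. In particular, it cannot produce the geometry in (ii).
\end{enumerate}
\end{theorem}

\begin{remark}[A closed form for the logistic gate]
For $\sigma(z)=1/(1+e^{-z})$, a witness can be written down on the whole square $(0,\pi/2)^2$, which contains the domain used in \cite{bj}. Put
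\[
y=(1+\phi_1,\ 1+\phi_2,\ 1+\phi_2),\qquad t=\log\frac{s}{y-s}.
\]
Since $0<s_k<1<y_k$, the map $t$ is smooth, and $y\odot\sigma(t)=s$. Let every token be $(y_1,y_2,t)$. The head reads the first two coordinates and duplicates the second, and the gate reads the last three.
\end{remark}

\begin{remark}[Other token widths and gating matrices]
The statement in \cite{bj} leaves the token width and $W_\theta$ free, but any $d\ge2$ and any $W_\theta$ of rank three can be prescribed if $X_g$ may be nonlinear. Let $t:U\to\R^3$ be the map in Appendix~A.1.2. Multiplying it by a bump function gives a smooth $\tilde t:\R^2\to\R^3$ that agrees with $t$ on a smaller disc. On that disc, use the tokens $(\phi,0,\dots,0)$ with $W_V=E_{d,2}$ and $X_g(X)=\tilde t(x_{j1},x_{j2})P$, where $PW_\theta=I_3$. Both outputs are unchanged.
\end{remark}

\begin{remark}[The role of rank two]
Part (iii) cannot be extended to heads for which $W_VW_O\in\R^{d\times3}$ has rank three. For such a head, choose $P$ with $PW_VW_O=I_3$ and let every token be $s(\phi)P$. Then the \emph{ungated} output is already $s(\phi)$. The witness in \cite{bj} has rank three, so its separation is relative to a fixed input family, as in \cite[Corollary~3.8]{bj}. That form of the separation follows here from (i) and (ii), because $W_\theta=0$ gives back the ungated output up to the constant factor $\sigma(0)$.
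\end{remark}

\paragraph{From one witness to its variants.}
Parts (a), (b) and (c) of the next statement recover Corollary~3.6, Theorem~3.5 and Corollary~3.9 of \cite{bj}, respectively. Parts (c) and (d) together give Theorem~3.17 of that paper.

\begin{corollary}[Other gates, higher dimensions and robustness]\label{cor:variants}
\leavevmode
\begin{enumerate}
\item[(a)] The gate in Theorem~\ref{thm:gap} can be written as $\sigma(x_jW_\theta)$ with $W_\theta\in\R^{5\times3}$.
\item[(b)] A smooth scalar gating input and the matrix $W_\theta=(0,0,1)$ suffice to turn an affine map of rank two into a chart of the unit sphere.
\item[(c)] For $m\ge D\ge3$, Theorem~\ref{thm:gap} holds in $\R^D$, with target $(s,1,\dots,1)$, tokens in $\R^{D+2}$ and $W_\theta=E_{m,D}$.
\item[(d)] In (c), let $C\subset U$ be compact. For all $W_\theta$ in a neighborhood of $E_{m,D}$, the gated output is an immersion with $K>1/2$ at every point of $C$.
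\end{enumerate}
\end{corollary}

\paragraph{From particular gates to generic gates.}
The last statement is \cite[Theorem~3.20]{bj}. It is independent of the results above. Our proof keeps the quadratic perturbation used in \cite{bj} but applies it to a single coordinate of the gate, which avoids constructing an attainable normal vector and dividing by $Y$.

\begin{theorem}[Generic non-flatness at a point]\label{thm:generic}
Let $U\subset\R^k$ be open with $k\ge2$, and let $Y:U\to\R^D$ be affine. Let $\phi_0\in U$ be a point at which $Y$ has at least $k+1$ nonzero coordinates. Among the gates $\gamma\in C^2(U,\R^D)$ for which $Y\odot\gamma$ is an immersion at $\phi_0$, those with $R(\phi_0)\ne0$ form an open dense set in the $C^2$ topology.
\end{theorem}

\section{Conclusion}

The curvature gap rests on two facts. A head of value dimension two has all its outputs in one plane. A nonconstant gate can move a point of that plane with nonzero coordinates in every direction, and so can follow any surface through the point it reaches. The sphere is one such surface. As in \cite{bj}, the gating input is designed for the target, so the theorem describes what a block can represent and makes no claim about what training will find.

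\begin{thebibliography}{9}

\bibitem{bj}
S.~Bathula and A.~A. Joshi.
Gating enables curvature: A geometric expressivity gap in attention.
arXiv:2604.14702, April 2026.

\bibitem{dauphin}
Y.~N. Dauphin, A.~Fan, M.~Auli, and D.~Grangier.
Language modeling with gated convolutional networks.
In \emph{ICML}, 2017.

\bibitem{docarmo}
M.~P. do~Carmo.
\emph{Riemannian Geometry}.
Birkh\"auser, 1992.

\bibitem{dong}
Y.~Dong, J.-B. Cordonnier, and A.~Loukas.
Attention is not all you need: Pure attention loses rank doubly exponentially with depth.
In \emph{ICML}, 2021.

\bibitem{nguyen}
V.~Nguyen, T.~M. Pham, T.~Cao, T.~Dinh, H.~Nguyen, N.~Ho, and A.~Rinaldo.
A statistical theory of gated attention through the lens of hierarchical mixture of experts.
arXiv:2602.01468, 2026.

\bibitem{qiu}
Z.~Qiu, Z.~Wang, B.~Zheng, Z.~Huang, et al.
Gated attention for large language models: Non-linearity, sparsity, and attention-sink-free.
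In \emph{NeurIPS}, 2025. arXiv:2505.06708.

\bibitem{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, et al.
Attention is all you need.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix
\section{Appendix}
\subsection{Proofs of Main Results}

\subsubsection*{A.1.1 Proof of Lemma~\ref{lem:flat}}

\begin{proof}
An immersion between manifolds of equal dimension is a local diffeomorphism, hence a local isometry for the pullback metric. The affine subspace is isometric to $\R^k$, which is flat.
\end{proof}

\subsubsection*{A.1.2 Proof of Theorem~\ref{thm:gap}}

\begin{proof}
\textbf{Step 1: Match the sphere at one point.}
Pick $z_0$ with $\sigma'(z_0)\ne0$ and put $c=\sigma(z_0)>0$. On an open interval $J\ni c$ there is a smooth $\tau$ with $\sigma\circ\tau=\mathrm{id}_J$. Let $p=s(1,1)/c$, which has positive entries, and set
\[
W_O=\begin{pmatrix}p_1&0&0\\0&p_2&p_3\end{pmatrix},
\qquad
y(\phi)=\phi W_O=(p_1\phi_1,\ p_2\phi_2,\ p_3\phi_2).
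\]
The quotient $s/y$ is smooth on $(0,\pi/2)^2$ and equals $(c,c,c)$ at $(1,1)$, so it maps a disc $U$ about that point into $J^3$. On $U$, the map $t=\tau(s/y)$ is smooth and $y\odot\sigma(t)=s$.

\medskip\noindent
\textbf{Step 2: Repeat one token.}
Let every row of $X(\phi)$ be $(\phi,t(\phi))\in\R^5$, and take
\[
W_V=E_{5,2},\qquad X_g(X)=(x_{j3},x_{j4},x_{j5},0,\dots,0),\qquad W_\theta=E_{m,3}.
\]
Every value vector $x_iW_VW_O$ equals $y(\phi)$, and the attention weights sum to one. Thus
\[
Y_j(X(\phi))=y(\phi),\qquad Y'_j(X(\phi))=y(\phi)\odot\sigma(t(\phi))=s(\phi).
\]
The linear map $y$ has rank two, so it embeds $U$ as an open subset of a plane. The chart $s$ embeds $U$ as an open subset of the unit sphere. This proves (i) and (ii).

\medskip\noindent
\textbf{Step 3: Compare the classes.}
An ungated head equals the gated head with $X_g=0$ and with $W_O$ replaced by $W_O/\sigma(0)$. By \eqref{eq:att}, its outputs lie in the row space of $W_O$, which is contained in a plane when $d_v=2$. Lemma~\ref{lem:flat} now gives (iii).
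\end{proof}

\subsubsection*{A.1.3 Proof of Corollary~\ref{cor:variants}}

\begin{proof}
(a) Let $W_\theta$ select the last three coordinates of $x_j$.

\smallskip\noindent
(b) Keep $c$ and $\tau$ from Step~1. On a small disc about $(1,1)$, put $h(\phi)=\sqrt{1-\|\phi\|^2/4}$ and
\[
y(\phi)=\Bigl(\frac{\phi_1}{2\sigma(0)},\ \frac{\phi_2}{2\sigma(0)},\ \frac{h(1,1)\,\phi_2}{c}\Bigr),
\qquad t=\tau(h/y_3).
\]
The scalar $t$ is well defined and smooth because $h/y_3=c$ at $(1,1)$. Then $y\odot\sigma(tW_\theta)=(\phi_1/2,\phi_2/2,h)$, a graph chart of the unit sphere.

\smallskip\noindent
(c) Repeat Steps~1--3 with $\tilde s=(s,1,\dots,1)$ in place of $s$. Take $p=\tilde s(1,1)/c$ and $y(\phi)=(p_1\phi_1,p_2\phi_2,\dots,p_D\phi_2)$, and let $X_g$ read the last $D$ coordinates of $x_j$. Constant coordinates contribute nothing to the pullback metric.

\smallskip\noindent
(d) This is the continuity argument of \cite{bj}. The gated output is jointly smooth in $(\phi,W_\theta)$, so the conditions $\det g>0$ and $K>1/2$ define an open subset of $U\times\R^{m\times D}$. It contains $C\times\{E_{m,D}\}$. Since $C$ is compact, it contains $C\times\mathcal O$ for some neighborhood $\mathcal O$ of $E_{m,D}$.
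\end{proof}

\subsubsection*{A.1.4 Proof of Theorem~\ref{thm:generic}}

\begin{proof}
Let $T$ be the tangent space of $\mu=Y\odot\gamma$ at $\phi_0$, and let $H_{ab}$ be the orthogonal projection of $\partial_a\partial_b\mu(\phi_0)$ onto $T^\perp$. The Gauss equation \cite[Chapter~6]{docarmo}, which also defines $R$ for immersions that are only $C^2$, reads
\[
R_{aba'b'}(\phi_0)=\langle H_{aa'},H_{bb'}\rangle-\langle H_{ab'},H_{ba'}\rangle.
\]
The right side is continuous in the $2$-jet of $\gamma$ at $\phi_0$, which gives openness.

For density, note that $T$ has dimension $k$ and so cannot contain $k+1$ standard basis vectors. Choose $\ell$ with $Y_\ell(\phi_0)\ne0$ and $e_\ell\notin T$. The projection $\nu$ of $Y_\ell(\phi_0)e_\ell$ onto $T^\perp$ is nonzero. Let $q\in C_c^\infty(U)$ equal $\frac12\|\phi-\phi_0\|^2$ near $\phi_0$. Replacing $\gamma$ by $\gamma+\varepsilon qe_\ell$ preserves the first derivatives of $\mu$ at $\phi_0$ and adds $\varepsilon\delta_{ab}\nu$ to $H_{ab}$. The component $R_{1212}(\phi_0)$ becomes
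\[
\langle H_{11}+\varepsilon\nu,\ H_{22}+\varepsilon\nu\rangle-\|H_{12}\|^2.
\]
This polynomial in $\varepsilon$ has leading coefficient $\|\nu\|^2>0$, so it is nonzero for all sufficiently small $\varepsilon\ne0$.
\end{proof}

\end{document}
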